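# Collision-Free Execution of Lexicographic Bottleneck Assignments in Almost Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with unit speed cannot reach a set of destinations in less time than the bottleneck distance $B$ of the assignment problem. Collision avoidance between agents of finite size can cause further delay. We prove that this delay is at most logarithmic. In Euclidean space of any dimension $d\ge2$, every lexicographic bottleneck assignment can be executed without collisions in time $B+\mathcal O(\log(2+B))$, whatever the number of agents. The only requirement is that the initial and final configurations exceed the safety distance by a fixed margin, which may be arbitrarily small. No robustness of the assignment is needed, and the agents may be packed almost as densely as possible. The proof shows that a lexicographic assignment never compresses the agents beyond the optimal packing density, if density is measured in suitable thin regions. A case study shows that some delay is unavoidable, and that keeping to straight paths can cause a delay of order $\sqrt B$.

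## I. Introduction

When interchangeable agents move to a set of destinations in parallel, the last arrival determines the completion time. This motivates the Bottleneck Assignment Problem (BAP), which minimises the largest distance between an agent and its destination. The Lexicographic BAP (LexBAP) goes on to minimise the second largest distance, and so on. Neither problem accounts for the size of the agents. The question is therefore how well the optimal value $B$ predicts the time that physical agents need.

For point masses, a LexBAP solution can be executed on straight lines without collisions [2]. Wood, Khoo, Michael, Manzie and Shames [1] obtain convex safe sets for agents with safety distance $s$, provided that all robustness margins of the assignment exceed $s$. A single near-tie violates this condition, even if the agents are far apart. Collisions can also be avoided by delaying departures [3]. If the initial and final configurations have separation above $\sqrt2\,s$, minimising the sum of squared distances gives safe straight trajectories [4], but this objective does not control the bottleneck.

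The closest general result on completion time is due to Demaine, Fekete, Keldenich, Meijer and Scheffer [5]. They reconfigure well separated discs in the plane, labelled or not, within a constant factor of the largest distance. Factors below $1.5$ are known for certain random labelled instances on grids [6]. The guarantees for unlabelled discs in [7], [8] concern total path length.

The main contribution of this paper is Theorem 1. For interchangeable agents, it replaces the constant factor by an additive logarithmic term. It holds in every dimension $d\ge 2$ and for every separation larger than $s$, and each agent reaches the destination that the LexBAP gave it. We are not aware of an earlier bound $(1+o(1))B$ that is uniform in the number of agents, even for widely separated discs and a free choice of assignment.

Two ingredients have counterparts in optimal transport. Definition 2 is a form of infinite cyclical monotonicity [9]. Proposition 2 is a discrete bottleneck analogue of McCann's density bounds for displacement interpolation [10], and its proof ends with a determinant inequality of the kind used there. Those bounds cannot be applied directly, because replacing points by densities changes the optimal assignment. We also use the separation argument of [4] as a subroutine.

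Section II states the problem. Section III derives the geometric properties of the assignment, and Section IV turns them into a motion. Section V gives lower bounds in a case study, and Section VI concludes.

## II. Problem Formulation

We consider $m$ agents with initial positions $p_i(0)\in\mathbb R^d$, $d\ge2$, and $n\le m$ destinations. There are no obstacles, and $|\cdot|$ denotes the Euclidean norm.

**Assumption 1.** The destinations are assigned to distinct agents so that the list of the $n$ assigned distances, sorted in non-increasing order, is lexicographically minimal. Ties are broken arbitrarily.

Let $g_i$ be the destination of agent $i$, with $g_i:=p_i(0)$ if the agent is unassigned. We write
$$v_i:=g_i-p_i(0),\qquad B:=\max_i|v_i|.$$

**Definition 1 (Motion).** A family of points is *$r$-separated* if all pairwise distances are at least $r$. A *motion* of duration $T$ consists of $1$-Lipschitz trajectories $p_i:[0,T]\to\mathbb R^d$. It has *clearance* $r$ if the positions are $r$-separated at all times. It is *collision-free* if all pairwise distances always exceed the safety distance $s>0$.

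**Assumption 2.** For some $\Delta>s$, each of the families $(p_i(0))$ and $(g_i)$ is $\Delta$-separated.

For $m=n$, such a $\Delta$ exists exactly when the initial and final configurations are collision-free. The robustness condition of [1] is stronger. By [1, Prop. 2] and the triangle inequality, one may take $\Delta$ to be the smallest robustness margin.

Every motion that occupies all destinations has duration at least $B$, whichever assignment it realises.

**Problem 1.** Find a collision-free motion with $p_i(T)=g_i$ for all $i$, and a convex safe set around each agent, such that $T-B$ is small and bounded independently of $m$.

Unless $\Delta$ appears explicitly, we scale lengths so that $\Delta=1$.

## III. Task Assignment

We study the segments $\gamma_i(\tau):=p_i(0)+\tau v_i$, $\tau\in[0,1]$. Arbitrarily many of the points $\gamma_i(\tau)$ can lie in one unit ball, see Section V. The aim of this section is to find separated waypoints near them.

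### A. Monotonicity

**Definition 2 (Monotone family).** A family of segments is *monotone* if every finite cyclic sequence of its members contains a member $i$, followed by a member $j$, with
$$|\gamma_j(1)-\gamma_i(0)|\ge\max\{|v_i|,|v_j|\}.\tag{1}$$

Monotonicity is preserved by passing to a subfamily and by reversing all segments.

**Lemma 1.** *Under Assumption 1, the family $(\gamma_i)$ is monotone.*

*Proof.* It suffices to consider cycles without repetitions. Suppose that (1) fails at every step. Then not all agents on the cycle are unassigned. If an unassigned agent $i$ is followed by an assigned agent $j$, giving $g_j$ to $i$ improves the assignment. Otherwise all agents on the cycle are assigned, and we give each the destination of its successor. Every new distance is smaller than the largest old distance on the cycle, which is again a lexicographic improvement. ∎

Fix $\sigma\in[0,\frac12]$ and put $w_i:=\sigma v_i$. For $\tau\in[\sigma,1-\sigma]$ and $z:=\gamma_j(\tau)-\gamma_i(\tau)$, we have
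$$\gamma_j(1)-\gamma_i(0)=(w_i+w_j+z)+(\tau-\sigma)v_i+(1-\tau-\sigma)v_j .$$
By the triangle inequality, (1) therefore implies
$$|w_i+w_j+z|\ge2\max\{|w_i|,|w_j|\}.\tag{2}$$

### B. Lenses

An agent at distance $L\ge H$ from the nearer end of its segment can deviate sideways by $\sqrt{HL}$ at a cost of only $\mathcal O(H)$ in path length. The next definition captures this shape.

**Definition 3 (Lens).** Let $u_i$ be a unit vector with $v_i=|v_i|u_i$. For $H>0$, put
$$W_i:=\sqrt{H(H+|w_i|)},\qquad \|z\|_{i,H}:=\frac{|z|}{W_i}+\frac{|z\cdot u_i|}{H}.$$
We write $\lambda E_i^H(\tau)$ for the closed ball of radius $\lambda$ about $\gamma_i(\tau)$ in this norm. The ball $E_i^H(\tau)$ is the *lens* of $i$.

For $h\le H$, the definition gives
$$\|z\|_{i,H}\le\frac{2|z|}H,\qquad \frac hH\|z\|_{i,h}\le\|z\|_{i,H}\le\sqrt{\frac hH}\,\|z\|_{i,h}.\tag{3}$$
The norm is non-increasing in $\sigma$, and doubling $\sigma$ reduces it by a factor of at most $\sqrt2$.

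Agents whose lenses are close have similar lenses and similar velocities.

**Proposition 1 (Proof in Appendix I).** *There is an absolute constant $K\ge1$ with the following property. If $i,j$ belong to a monotone family and $5E_i^H(\tau)$ meets $5E_j^H(\tau)$ for some $\tau\in[\sigma,1-\sigma]$, then*
$$\|\cdot\|_{i,H}\le K\|\cdot\|_{j,H},\qquad\|w_i-w_j\|_{i,H}\le K.$$

### C. Density and Waypoints

Let $\nu(Q)$ be the largest size of a $1$-separated subset of a closed cube of side $Q$. Since $\nu$ is non-decreasing and $\nu(kQ)\le k^d\nu(Q)$ for $k\in\mathbb N$, the limit
$$\rho:=\lim_{Q\to\infty}\nu(Q)/Q^d\in(0,\infty)$$
exists. It is the number of centres per unit volume in an optimal sphere packing. Its value is not needed.

**Proposition 2 (Proof in Appendix II).** *For every $\varepsilon>0$ there is $H=H(d,\varepsilon)$ with the following property. Let $A$ be a finite monotone family whose initial points and whose final points are $1$-separated. For every $\tau\in[0,1]$, with $\sigma=\min\{\tau,1-\tau\}$,*
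$$\#A\le(1+\varepsilon)\,\rho\,\operatorname{vol}\bigcup_{i\in A}E_i^H(\tau).$$

**Corollary 1.** *For every $r'\in(0,1)$ there is $h=h(d,r')\ge1$ such that, under Assumptions 1 and 2, every $\tau\in[0,1]$ admits $r'$-separated waypoints $y_i\in E_i^h(\tau)$, where $\sigma=\min\{\tau,1-\tau\}$.*

*Proof.* Tile space by cubes of side $Q$. Each cube can hold $\nu((Q-r')/r')$ sites such that all sites together are $r'$-separated. For suitable $\varepsilon>0$ and large $Q$, this number is at least $(1+\varepsilon)\rho Q^d$.

Take $H$ from Proposition 2, and offer agent $i$ all sites in cubes that meet $E_i^H(\tau)$. Any $k$ agents are together offered at least $k$ sites. By Hall's marriage theorem, the agents can be given distinct sites $y_i$. By (3), for large $h$,
$$\|y_i-\gamma_i(\tau)\|_{i,h}\le\sqrt{H/h}+2\sqrt d\,Q/h\le1.\qquad∎$$

## IV. Collision Avoidance

### A. Motion Between Waypoints

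We use two kinds of motion. The first, called *regrouping*, realises bounded displacements in bounded time, even in dense configurations.

**Proposition 3 (Proof in Appendix III).** *Let $0<r<r'$ and $L>0$. If the finite families $(x_i)$ and $(y_i)$ are $r'$-separated and $|x_i-y_i|\le L$ for all $i$, then a motion with clearance $r$ and duration at most $T_0(d,r,r',L)$ takes each $x_i$ to $y_i$.*

The second advances all agents through a *phase* $[\tau_0,\tau_1]$. Its delay is bounded, however long the distance covered.

**Proposition 4 (Proof in Appendix IV).** *Let $0<r<r'$ and $h>0$. There are $\eta\in(0,1]$ and $T_1$, depending only on $d,r,r',h$, with the following property.*

*Consider a finite monotone family with $|v_i|\le B$, and an interval $[\tau_0,\tau_1]\subset[\sigma,1-\sigma]$ of length $\eta\sigma>0$. Let $(x_i)$ and $(y_i)$ be $r'$-separated, with $x_i\in3E_i^h(\tau_0)$ and $y_i\in3E_i^h(\tau_1)$. Then there are a permutation $\pi$ with*
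$$\|y_{\pi(i)}-y_i\|_{i,h}\le1\quad\text{for all }i,$$
*and a motion from $(x_i)$ to $(y_{\pi(i)})$ with clearance $r$ and duration at most $(\tau_1-\tau_0)B+T_1$.*

### B. Completion Time and Local Constraints

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $s<r<\Delta$. There is a motion with clearance $r$ that takes every agent $i$ from $p_i(0)$ to $g_i$ in time*
$$T\le B+C\,\Delta\log(2+B/\Delta),$$
*where $C$ depends only on $d$ and $r/\Delta$.*

*Proof.* Scale so that $\Delta=1$ and fix $r'\in(r,1)$. Take $h$ from Corollary 1 and $\eta,T_1$ from Proposition 4. Let $k\ge0$ be the least integer for which $\tau_*:=\frac12(1+\eta)^{-k}$ satisfies $\tau_*B\le1$. Then $k=\mathcal O(\log(2+B))$.

The breakpoints $\frac12(1+\eta)^{-l}$ and $1-\frac12(1+\eta)^{-l}$, $0\le l\le k$, divide $[\tau_*,1-\tau_*]$ into $2k$ phases. At a breakpoint $\tau$ we use $\sigma=\min\{\tau,1-\tau\}$ and take waypoints from Corollary 1. For a phase we use the smaller value of $\sigma$ at its two ends. The phase then has length $\eta\sigma$, and the value at its other end is at most $2\sigma$.

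We maintain the following invariant at each breakpoint $\tau$: the agents are $r'$-separated, and agent $i$ lies in $2E_i^h(\tau)$.

At $\tau_*$ we have $|w_i|\le1$, so the lenses have Euclidean radius at most $h+1$. One regrouping brings the agents to their first waypoints.

Suppose that the invariant holds at the start of a phase. Passing to the phase's value of $\sigma$ increases norms by a factor of at most $\sqrt2$. Since $2\sqrt2<3$, Proposition 4 applies, with the next waypoints as $(y_i)$. Agent $i$ ends within distance $1$ of $y_i$ in the norm of the phase, and hence in the norm of the next breakpoint. This restores the invariant.

At $1-\tau_*$, agent $i$ is within Euclidean distance $2h+3$ of $g_i$, and one more regrouping completes the motion. The total duration is at most $B+2kT_1+2T_0(d,r,r',2h+3)$. ∎

**Corollary 2.** *Let $\mathcal L_i(t)$ be the open ball of radius $(r-s)/2$ about the position $p_i(t)$ from Theorem 1. If every agent stays in its set $\mathcal L_i(t)$, no two agents collide. Moreover, the infimum $T^*$ of the completion times over all assignments and all collision-free motions satisfies*
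$$B\le T^*\le B+C\Delta\log(2+B/\Delta).$$

This solves Problem 1. The radius of the safe sets can be arbitrarily close to $(\Delta-s)/2$, which is the largest common radius that Assumption 2 guarantees at $t=0$.

**Remark 1.** For fixed $d$ and $r/\Delta$, the construction consists of matchings, graph colourings and geometric tests of bounded size. It suffices to list $m$ sites per agent in Corollary 1, and only the containers in occupied blocks in Appendix IV. In exact real arithmetic, the number of operations is thus polynomial in $m$ and $\log(2+B/\Delta)$. The constant $C$ is not explicit, because Proposition 2 is proved by compactness.

## V. Case Study

Let $d=2$, $m=n\ge2$ and $B\ge20n^2\Delta^2/s$. Put $\delta:=s/n$, $\phi:=8\Delta/B$ and $u_i:=(\cos i\phi,\sin i\phi)$. For $i=1,\dots,n$, let
$$p_i(0):=-(B/2-i\delta)u_i,\qquad g_i:=(B/2+i\delta)u_i .$$
Both configurations have separation at least $(B/4)\sin\phi\ge\Delta$. Every segment has length $B$ and passes through the origin. For $k\ge1$, projection onto the bisector of $u_i$ and $u_{i+k}$ gives
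$$|g_{i+k}-p_i(0)|\ge(B+k\delta)\cos\frac{k\phi}2\ge B+k\delta-\frac{16k^2\Delta^2}{B}>B.\tag{4}$$
Every other assignment gives some agent a destination of higher index, so this one is the unique solution of the BAP. Exchanging two consecutive destinations increases the bottleneck by at most $\delta<s$. The condition of [1] therefore fails.

*Straight paths.* Suppose that every agent keeps to its segment, with arbitrary timing. Each passes the origin during $[B/2-s,\,T-B/2]$, and any two passages are more than $s$ apart in time. Hence
$$T\ge B+(n-2)s.$$
For fixed $s$ and $\Delta$, we can take $n$ of order $\sqrt B$. Any method that only adjusts departure times or speeds then has delay $\Omega(\sqrt B)$, whereas Theorem 1 gives $\mathcal O(\log B)$.

*Arbitrary paths and assignments.* Let $n=2$ and $B\to\infty$. By (4), exchanging the destinations takes time at least $B+s/2-o(1)$. Without an exchange, the second coordinates of the agents change order, so they agree at some time $t$. The speed limit places the first coordinate of agent $i$ in
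$$t-B/2+is/2+[-(T-B),0],$$
up to an error $o(1)$. The two first coordinates must differ by more than $s$. In both cases $T\ge B+s/2-o(1)$.

Thus, for fixed $\Delta/s$, the additive term in Corollary 2 is optimal in the plane up to the logarithm.

## VI. Conclusions

The bottleneck distance determines the optimal completion time of interchangeable agents up to an additive logarithmic term. Every lexicographic bottleneck assignment attains this bound, with convex safe sets and without robustness margins. The result holds for any number of agents and any fixed positive margin over the safety distance.

The motion is planned centrally, and the model has Euclidean distances, no obstacles and no acceleration limits. We have not determined whether the logarithm can be replaced by a constant. Explicit constants and other norms also remain open.

## Appendix I: Proof of Proposition 1

We prove the bounds for both orders of $i$ and $j$, so we may assume $|w_i|\ge|w_j|$. Put $W:=W_i$, $e:=w_j-w_i$ and $z:=\gamma_j(\tau)-\gamma_i(\tau)$, and omit the index $H$.

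Since $1/H=(H+|w_l|)/W_l^2$ and $H\le W_l$, every vector $\xi$ satisfies, for $l\in\{i,j\}$,
$$|\xi|\le W_l\|\xi\|_l,\qquad|\xi\cdot w_l|\le W_l^2\|\xi\|_l,\qquad\|\xi\|_l\le\frac{2|\xi|}{W_l}+\frac{|\xi\cdot w_l|}{W_l^2}.\tag{5}$$
Monotonicity for the cycle $(i,j)$ gives (2) with $z$ or with $-z$. Squaring and using the parallelogram law, we obtain
$$|e|^2+2|e\cdot(w_i+w_j)|\le|z|^2+2|z\cdot(w_i+w_j)|.\tag{6}$$

By hypothesis, $z=z_1+z_2$ with $\|z_1\|_i\le5$ and $\|z_2\|_j\le5$. Since $w_i+w_j=2w_i+e=2w_j-e$, the right side of (6) is at most $140W^2+20W|e|$. It follows that
$$|e|\le26W,\qquad|w_i|^2-|w_j|^2=|e\cdot(w_i+w_j)|\le330W^2.$$
Hence $|e\cdot w_i|\le503W^2$, and (5) bounds $\|e\|_i$ by an absolute constant.

If $|w_i|\ge H$, then $W^2\le2H|w_i|$, so $|w_i|-|w_j|\le660H$. The last inequality is trivial if $|w_i|<H$. Therefore $W_j\le W\le26W_j$. Finally, $\xi\cdot w_i$ and $\xi\cdot w_j$ differ by at most $26W|\xi|$. By (5), each of the two norms is at most an absolute constant times the other. ∎

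## Appendix II: Proof of Proposition 2

For $H\ge1$, let $\rho_H$ be the supremum of $\#A/\operatorname{vol}U$, where $U:=\bigcup_{i\in A}E_i^H(\tau)$, over all non-empty families and all $\tau$ as in the statement. By reversal, we may restrict to $\sigma=\tau\le\frac12$. The function $\rho_H$ is non-increasing. Let $\rho^*$ be its limit, and suppose for contradiction that
$$\alpha:=\rho^*/\rho>1.$$
We extract a limiting velocity field, simplify it by repeated magnification, and compute its Jacobian.

### 1. A lens of extremal density

Choose a maximal disjoint collection among the lenses of $A$, with total volume $V$. Every lens $E_j^H$ meets a chosen lens $E_a^H$. By Proposition 1 and $\gamma_j(0)=\gamma_j(\tau)-w_j$,
$$E_j^H\subset(1+2K)E_a^H,\qquad\|\gamma_j(0)-\gamma_a(0)\|_{a,H}\le1+2K.$$
The first relation gives $\operatorname{vol}U\le(1+2K)^dV$. The open Euclidean balls of radius $\frac12$ about the initial points are disjoint and have radius at most $1$ in $\|\cdot\|_{a,H}$. The second relation thus shows that only $\mathcal O_d(\operatorname{vol}E_a^H)$ lenses meet $E_a^H$. In particular, $\rho_H<\infty$.

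Let $\beta_H$ be the supremum, over the same families and times, of the number of points $\gamma_j(\tau)$ in a single lens divided by its volume. We claim that $\limsup_{H\to\infty}\beta_H\ge\rho^*$.

Otherwise $\beta_H\le\rho^*-2c$ for some $c>0$ and all large $H$. Fix $h\ge1$ and put $\varepsilon:=K\sqrt{h/H}$. If $\gamma_j(\tau)$ lies outside all chosen lenses, then $E_j^h\subset U$ misses every chosen $(1-\varepsilon)E_a^H$, by (3) and Proposition 1. For large $H$, it follows that
$$\#A\le\rho_h\big(\operatorname{vol}U-(1-\varepsilon)^dV\big)+\beta_HV\le\rho_h\operatorname{vol}U-cV.$$
Thus $\rho^*\le\rho_h-c(1+2K)^{-d}$, which is false for large $h$. This proves the claim.

### 2. Models

Write points as $x=(y,\zeta)$ and vectors as $w=(\theta,\omega)$ in $\mathbb R^{d-1}\times\mathbb R$. We call the last coordinate vertical. For $\kappa\in[0,1]$, put
$$c_\kappa(\theta,\omega):=|\theta|^2+\kappa\omega^2+2(1-\kappa)\omega.$$
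Given a vector field $w$, write $x\to x'$ if, with $w=w(x)$ and $w'=w(x')$,
$$c_\kappa\big(\tfrac12(w+w'+x'-x)\big)\ge\max\{c_\kappa(w),c_\kappa(w')\}.\tag{7}$$
A *$\kappa$-model* is a continuous vector field on a non-empty open subset of $\mathbb R^d$ with two properties:

- **(M1)** Every finite cyclic sequence of points has a step $x\to x'$.
- **(M2)** For every compact $F$ in the domain, the sets $F^\pm:=\{x\pm w(x):x\in F\}$ satisfy $\operatorname{vol}F^+\ge\operatorname{vol}F$ and $\operatorname{vol}F^-\ge\alpha\operatorname{vol}F$.

Inequality (7) is a closed condition on $(x,w,x',w',\kappa)$, and for $x=x'$ it forces $w=w'$. A locally uniformly bounded sequence of models is therefore locally equicontinuous, and has a locally uniformly convergent subsequence along which $\kappa$ converges.

The limit is again a model. Property (M1) passes to the limit because a cycle has finitely many steps. Property (M2) does so because every neighbourhood of the limiting compact set $F^\pm$ eventually contains the approximating sets.

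### 3. Existence of a model

To *rescale about a segment $a$*, take $u_a$ as the last coordinate vector and put
$$\Lambda(y,\zeta):=(y/W_a,\ \zeta/H),\qquad\kappa:=H^2/W_a^2,$$
$$x_i:=\Lambda(\gamma_i(\tau)-\gamma_a(\tau)),\qquad\tilde w_i:=\Lambda(w_i-w_a).$$
Since $|w_a+\Lambda^{-1}\xi|^2=|w_a|^2+W_a^2c_\kappa(\xi)$, inequality (2) becomes (7). The lens of $a$ becomes
$$\Omega_\kappa:=\big\{\sqrt{|y|^2+\kappa\zeta^2}+|\zeta|\le1\big\},$$
which contains the ball of radius $\frac12$ and lies in the unit ball. By Proposition 1, $|\tilde w_i|\le K$ whenever $x_i\in\Omega_\kappa$.

By Step 1, there is a sequence of lenses with $H\to\infty$ and density at least $\rho^*-o(1)$. Rescale them, and keep only the segments with $x_i\in\Omega_\kappa$. Pass to a subsequence along which $\kappa$ converges, the sets $\{(x_i,\tilde w_i)\}$ converge in the Hausdorff metric, and the measures $\det\Lambda\sum_i\delta_{x_i}$ converge weakly. From now on, $\kappa$ denotes the limit.

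The Hausdorff limit is compact and, by (7), contains at most one vector over each point. It is thus the graph of a continuous map $w$, which satisfies (M1).

Fix $h$, $Q$ and $\delta>0$, and let $N_\delta$ denote the $\delta$-neighbourhood. Far enough along the sequence, every subset $S$ of the kept segments satisfies
$$\begin{aligned}
\#S\,\det\Lambda&\le\rho_h\operatorname{vol}N_\delta\{x_i:i\in S\},\\
\#S\,\det\Lambda&\le\rho_h\operatorname{vol}N_\delta\{x_i+\tilde w_i:i\in S\},\\
\#S\,\det\Lambda&\le\nu(Q)Q^{-d}\operatorname{vol}N_\delta\{x_i-\tilde w_i:i\in S\}.
\end{aligned}$$
Indeed, the three point sets are the rescaled positions at times $\tau$, $2\tau$ and $0$. At the first two times, the rescaled $h$-lenses have radius at most $K\sqrt{2h/H}\to0$. At time $0$, we count points in grid cubes of side $Q$, whose rescaled diameters also tend to zero.

Take the limit, and then let $\delta\to0$ and $h,Q\to\infty$. The first inequality shows that the limiting measure has density at most $\rho^*$. It is supported in $\Omega_\kappa$ and has mass at least $\rho^*\operatorname{vol}\Omega_\kappa$. Its density therefore equals $\rho^*$ on $\Omega_\kappa$, and $w$ is defined on all of this set.

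For compact $F\subset\Omega_\kappa$, apply the other two inequalities to the segments with $x_i$ in a small open neighbourhood of $F$. The same limits give
$$\rho^*\operatorname{vol}F\le\rho^*\operatorname{vol}F^+,\qquad\rho^*\operatorname{vol}F\le\rho\operatorname{vol}F^-.$$
So $w$ is a $\kappa$-model on the interior of $\Omega_\kappa$.

### 4. Reduction to a 0-model on the whole space

If $\kappa>0$, write $c_\kappa(\xi)=|G(\xi-\xi_*)|^2+\text{const}$ with $G$ linear and invertible. Replacing $(x,w)$ by $(Gx,G(w-\xi_*))$ gives a $1$-model. Its segments from $x-w(x)$ to $x+w(x)$ form a monotone family. By (M2), $w(x_0)\ne0$ for some $x_0$. Rescale about that segment with $\sigma=\tau=\frac12$ and $H\to0$. This gives models bounded by $K$ on a fixed ball, with $\kappa\to0$. A subsequential limit is a $0$-model.

For $\kappa=0$, write $[y]:=y'-y$, and similarly for the other variables, and put $\bar\theta:=(\theta+\theta')/2$. Then $x\to x'$ reads
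$$|[\theta]|^2+4\big|[\omega]+\bar\theta\cdot[\theta]\big|\le|[y]|^2+4\big([\zeta]+\bar\theta\cdot[y]\big).\tag{8}$$
The *magnification* at $x_0$ with scale $\varepsilon$ replaces $(x,w)$ by $(\Gamma(x-x_0),\Gamma(w-w(x_0)))$, where
$$\Gamma(y,\zeta):=\big(y/\varepsilon,\ (\zeta+\theta(x_0)\cdot y)/\varepsilon^2\big).$$
It divides both sides of (8) by $\varepsilon^2$ and preserves (M2). A magnified model vanishes at the origin, so (M1) for the pair $0,x$ gives
$$|\theta|^2+4\big|\omega+\tfrac12|\theta|^2\big|\le|y|^2+4|\zeta|+2|\theta||y|.$$
Magnified models are thus locally uniformly bounded. Letting $\varepsilon\to0$ yields a $0$-model on all of $\mathbb R^d$.

### 5. Fronts

In a $0$-model on $\mathbb R^d$, a *front* is a function $f:\mathbb R^{d-1}\to\mathbb R$ whose gradient is $1$-Lipschitz and satisfies
$$\nabla f(y)=-\theta(y,f(y)).$$
Two fronts have equal gradients wherever their values agree, so their maximum is a front. Magnification maps fronts bijectively to fronts and preserves their Hessians.

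We show that every point $x_0$ lies on the graph of a front. Let $\mathcal D$ be the set of points reachable from $x_0$ by one or more steps that violate (8). This set is open, and $x_0\notin\mathcal D$ by (M1).

A step vertically downwards violates (8), as do all nearby steps. Hence every point vertically below a point of $\overline{\mathcal D}$ lies in $\mathcal D$. So do the points below $x_0$, which shows that $x_0\in\partial\mathcal D$.

If $x\in\mathcal D$ and $x'\notin\mathcal D$, then $x\to x'$. By continuity, any two points of $\partial\mathcal D$ satisfy (8) in both directions, so
$$|[\theta]|^2+4\big|[\zeta]+\bar\theta\cdot[y]\big|\le|[y]|^2.\tag{9}$$
Thus $\partial\mathcal D$ is the graph of a function $f$ on a set $Y\subset\mathbb R^{d-1}$. By (9), $f$ is bounded on bounded sets, so $Y$ is closed. The set $Y$ is also open. The points below a boundary point lie in $\mathcal D$ and those above it lie outside $\overline{\mathcal D}$, so nearby vertical lines cross $\partial\mathcal D$. Hence $Y=\mathbb R^{d-1}$, and (9) shows that $f$ is a front.

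### 6. Making the fronts parallel

Fix $j\le d-1$. We construct a $0$-model on $\mathbb R^d$ in which the component $\theta_j$ does not depend on $\zeta$.

Let $M\in[-1,1]$ be the supremum of $\partial_j^2f(y)$ over all fronts $f$ and all points where $\nabla f$ is differentiable. By Rademacher's theorem, $f-My_j^2/2$ is concave in $y_j$ for every front. Choose fronts $f_k$ and such points at which the Hessians converge to a matrix $P$ with $P_{jj}=M$. Magnify at the corresponding points of the graphs, with scales so small that the magnified $f_k$ converge locally uniformly to
$$f_\infty(y):=\tfrac12y^\top Py.$$
Pass to a limiting model.

Let $x=(y,\zeta)$ satisfy $\zeta>f_\infty(y)$. In the $k$-th magnified model, take the maximum of the magnified $f_k$ and a front through $x$. For large $k$, this front still passes through $x$. A subsequence converges locally in $C^1$ to a front $f\ge f_\infty$ through $x$ in the limiting model.

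On every line parallel to the $j$-th axis, $f-f_\infty$ is concave and non-negative, and therefore constant. Thus $\theta_j(x)=-\partial_jf_\infty(y)$ throughout the open region above $f_\infty$. Magnifying at a point of this region and taking another limit gives the required model.

Magnifications and limits preserve the property that a component of $\theta$ is independent of $\zeta$. We can therefore treat $j=1,\dots,d-1$ in turn. In the resulting model, $\theta=-\nabla f(y)$ for a single front $f$.

### 7. The contradiction

In this model $\theta$ is Lipschitz. By (8) and (M1) for pairs, $\omega$ is locally Lipschitz, and it is $1$-Lipschitz on vertical lines. At a point where $w$ is differentiable, $Dw$ is block triangular with diagonal blocks $-\nabla^2f$ and $\partial_\zeta\omega$. Its eigenvalues $\lambda_1,\dots,\lambda_d$ are thus real and lie in $[-1,1]$. Applying (M2) to small balls about this point gives
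$$\alpha\le|\det(I+Dw)|\,|\det(I-Dw)|=\prod_{l=1}^d(1-\lambda_l^2)\le1.$$
This contradicts $\alpha>1$. Hence $\rho^*\le\rho$. ∎

## Appendix III: Proof of Proposition 3

Fix $r''\in(r,r')$. In this proof, *bounded* means bounded in terms of $d,r,r',L$.

### 1. Local moves

Suppose that two $r''$-separated configurations differ only in agents that lie, in both, within a ball of bounded radius $R$. We connect them with clearance $r$ in bounded time, moving only agents within a bounded distance of the ball. Take its centre as the origin.

The number of inner agents is bounded. If they were alone, we could proceed as follows:

1. Dilate their configuration by a factor of $3$.
2. Move them one at a time to $3r$-separated parking positions at distance at least $3R+3r$ from the origin.
3. Move them one at a time to their dilated targets, and contract.

The stationary agents are always $3r$-separated. The moving agent can therefore follow a straight line, with circular detours around the disjoint balls of radius $r$ about them. All this takes bounded time within a ball of bounded radius $R_1$.

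To make room, we first push the outer agents away. With $b:=1-r/r''$, move an outer agent radially from radius $\varrho$ to
$$\varrho+\lambda\max\{0,\,R_1+r-b\varrho\},\qquad\lambda\in[0,1].$$
Radii do not decrease, and differences of radii retain at least the fraction $r/r''$ of their size. For unit vectors $u,u'$,
$$|\varrho u-\varrho'u'|^2=(\varrho-\varrho')^2+\varrho\varrho'|u-u'|^2,$$
so the outer agents remain $r$-separated. Their distances to the inner agents do not decrease. At $\lambda=1$ they lie at radius at least $R_1+r$. We now rearrange the inner agents and undo the push.

All movement takes place within radius $(R_1+r)/b$. Local moves whose centres are far enough apart can thus run simultaneously.

### 2. Reduction to local moves

Put $q:=r''/r'$, and tile space by half-open cubes of side $Q\ge L$ with $(1-q)Q\ge2r''$. Contract the contents of every cube towards its centre by the factor $q$. Each coordinate difference between two agents retains at least the fraction $q$ of its size, so this motion has clearance $r''$. It suffices to connect the contracted copies of $(x_i)$ and $(y_i)$.

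Let $N$ be the largest size of an $r''$-separated subset of a contracted cube. Give each cube $N+1$ slots, consisting of such a subset and the lowest corner of the original cube. All slots together are $r''$-separated. One local move per cube puts its agents into slots.

Form a bipartite multigraph with one edge per agent, joining its initial cube to its final cube. These two cubes coincide or touch, and all degrees are at most $N$. By König's edge-colouring theorem, the edges can be coloured with $N$ colours so that edges sharing a vertex have different colours.

Transfer the colour classes in turn, each agent by one local move to a free slot of its final cube. A cube holds at most two agents of the current colour and one of every other colour, so $N+1$ slots suffice. Finally, one local move per cube takes the agents to their contracted targets.

There are $N+2$ batches, each with at most one move starting in any cube. Splitting each batch by the cube index modulo a sufficiently large bounded integer gives boundedly many groups of simultaneous moves. ∎

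## Appendix IV: Proof of Proposition 4

Most agents travel in densely packed containers that move rigidly. In each of boundedly many rounds, a sparse subset changes containers by moving perpendicular to the local direction of travel.

### 1. Hubs and constants

Fix $r''\in(r,r')$. By the definition of $\rho$, there are $\delta>0$ and $Q>2r''$ such that a cube of side $Q$ holds $N+1$ *slots*, which are $r''$-separated and at distance at least $r''$ from its boundary, with
$$N\ge(1+2\delta)\rho\,(Q/r')^d.$$
We choose $\varepsilon\le\frac12$ and $H$ below, and set $\eta:=\varepsilon/K$. Norms and lenses have parameter $H$ unless stated otherwise.

Call $i$ and $j$ *neighbours* if $5E_i(\tau)$ meets $5E_j(\tau)$ at some time of the phase. By Proposition 1, neighbours have $K$-equivalent norms, and their relative drift during the phase satisfies
$$\|(\tau_1-\tau_0)(v_i-v_j)\|_i\le\varepsilon.\tag{10}$$

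Go through the agents in order, and declare $i$ a *hub* if $\gamma_i(\tau_0)$ lies in the lens of no earlier hub. Every agent $i$ then has a hub $a(i)$ with $\gamma_i(\tau_0)\in E_{a(i)}(\tau_0)$.

At time $\tau_0$, the hubs neighbouring a hub $a$ lie in $(6+5K)E_a$ and are $1/K$-separated in $\|\cdot\|_a$. By comparing volumes, there are at most $K_1=K_1(d)$ of them, including $a$.

Choose $\varepsilon$ so small that
$$\big(1-(24K_1+2)d\varepsilon\big)(1+2\delta)\ge1+\delta.$$
Then choose $H$ so large that, with $R:=H/(2\sqrt d)$,
$$3K\sqrt{h/H}\le\varepsilon,\qquad Q\le\varepsilon R,\qquad\nu(R/r')\le(1+\delta)\rho\,(R/r')^d.$$
By (3) and (10),
$$x_i\in2E_{a(i)}(\tau_0),\qquad y_i\in2E_{a(i)}(\tau_1).\tag{11}$$
In every agent's norm, cubes of side $Q$ have diameter at most $\varepsilon$, and cubes of side $R$ have diameter at most $1$.

### 2. Containers

The *region* of hub $a$ is $4E_a(\tau)$. Its *deck* is the section of the region by the hyperplane through $\gamma_a(\tau)$ perpendicular to $u_a$.

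A moving cube $\gamma_a(\tau)+Q(k+[0,1]^d)$, $k\in\mathbb Z^d$, is a *container of $a$* if, throughout the phase, it lies in the region of $a$, misses the regions of all earlier hubs, and misses all decks. Containers have disjoint interiors at all times. Each carries $N+1$ slots.

Tile space by fixed axis-parallel cubes of side $R$, called *blocks*. Consider a block that contains some $x_i$, with $\tau=\tau_0$, or some $y_i$, with $\tau=\tau_1$. We show that it has enough containers. By (11), it lies in $3E_{a(i)}(\tau)$.

The *wall* of hub $b$ is the set of points within $\|\cdot\|_b$-distance $2\varepsilon$ of its deck or of the boundary of its region, at time $\tau$. Let $z$ be a point of the block outside all walls, and let $c$ be the first hub whose region contains $z$. We claim that a grid cube of $c$ containing $z$ is a container.

Let $b$ be a neighbour of $c$, possibly $c$ itself. By (10), in the frame moving with $\gamma_b$, the cube stays within $\|\cdot\|_b$-distance $2\varepsilon$ of $z-\gamma_b(\tau)$. It therefore never meets the deck of $b$ or the boundary of its region. In particular, it stays inside the region of $c$ and outside those of earlier neighbours. Regions of non-neighbours never meet the region of $c$. This proves the claim.

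Only walls of neighbours of $a(i)$ meet the block. Along a line parallel to $u_b$, the distance from $\gamma_b(\tau)$ in $\|\cdot\|_b$ grows at rate at least $1/H$ on both sides of the deck's hyperplane. The line thus meets the wall of $b$ in length at most $12\varepsilon H$. The projection of the block along $u_b$ has $(d-1)$-volume at most $\sqrt d\,R^{d-1}$. Each wall therefore covers a fraction at most $24d\varepsilon$ of the block.

Containers that meet the boundary of the block cover a fraction at most $2d\varepsilon$. At $N$ agents each, the containers in the interior can thus hold at least
$$\big(1-(24K_1+2)d\varepsilon\big)(R/Q)^dN\ge\nu(R/r')$$
agents.

Consequently, we can give each agent $i$ a *source container* in the block of $x_i$ at time $\tau_0$, and a *target container* in the block of $y_i$ at time $\tau_1$, using every container at most $N$ times in each role. The hubs of these two containers are neighbours of $a(i)$. By (10), both containers stay in the region of $a(i)$ throughout the phase. Their centres therefore always project orthogonally onto the deck of $a(i)$, over a distance of at most $4H$.

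### 3. Types

The *type* of agent $i$ records five pieces of data:

1. Its colour in a König colouring, with $N$ colours, of the bipartite multigraph joining source containers to target containers.
2. The colour of $a(i)$ in a colouring of the hubs with $K_1$ colours, in which distinct neighbours differ.
3. The positions of the hubs of its two containers in a fixed list of the hubs neighbouring $a(i)$.
4. The grid indices of its two containers modulo $\lceil9H/Q\rceil$.
5. The index of the piece containing $y_i$, in a partition of $2E_{a(i)}(\tau_1)$ into boundedly many pieces of $\|\cdot\|_{a(i)}$-diameter at most $h/(KH)$.

The number $J$ of possible types depends only on $d,r,r',h$. Number them so that the first entry is non-decreasing. A *group* consists of all agents with a given type and a given hub. Groups have three properties.

- By entry 2, different groups of the same type have non-neighbouring hubs. By (3), their decks are always at Euclidean distance at least $H/2$.
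- By entries 1, 3 and 4, the source containers of a group have centres at least $9H$ apart. The projections of these centres onto the deck are therefore always $H$-separated. The same holds for the target containers.
- By entry 5, (3) and Proposition 1, any two members of a group satisfy $\|y_j-y_i\|_{i,h}\le1$.

### 4. Rounds

Divide the phase into $J$ rounds of parameter length $\lambda:=\eta\sigma/J$. In round $k$, agents of type above $k$ occupy slots in their source containers, and agents of type below $k$ occupy slots in their target containers. As in Appendix III, entry 1 ensures that $N+1$ slots suffice.

Each group of type $k$ travels on the deck of its hub. Its members start at the projected centres of their source containers. They finish at the projected centres of the group's target containers at the end of the round. In the frame moving with the deck, match these two point sets so as to minimise the sum of squared distances, and interpolate linearly.

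As in [4], optimality under exchanges gives $(\xi_i-\xi_j)\cdot(\xi_i'-\xi_j')\ge0$ for the matched initial points $\xi_i$ and final points $\xi_i'$. The group therefore remains $H/\sqrt2$-separated. It stays on the deck by convexity.

An agent $i$ that is matched to the target container of $j$ takes over that container and the target $y_j$, and we set $\pi(i):=j$. Since $\pi$ preserves groups, it has the property required in the statement, and it does not affect the occupancy bound.

Slots are at distance at least $r''$ from one another and from all decks, and $H/2\ge r''$. Every round thus has clearance $r''$.

Before, between and after the rounds, we hold $\tau$ fixed and regroup. These regroupings move agents within blocks, within containers, or between containers and decks. They connect $r''$-separated configurations with displacements of at most $5H$. By Proposition 3, each has clearance $r$ and takes time at most $T_0:=T_0(d,r,r'',5H)$.

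### 5. Duration

In a round, an agent in a container moves a distance of at most $\lambda B$. An agent on the deck of $a$ has displacement $\lambda v_a+\xi$, with $\xi\perp v_a$ and $|\xi|\le8W_a$. Put $C_1:=64HJ/\eta$. Since $\sigma=\lambda J/\eta$,
$$|\lambda v_a+\xi|^2\le\lambda^2|v_a|^2+64H^2+64H\sigma|v_a|\le(\lambda|v_a|+C_1)^2.$$
All agents move linearly during the round, so it can be executed in time $\lambda B+C_1$. The total duration is at most
$$(\tau_1-\tau_0)B+JC_1+(J+1)T_0.\qquad∎$$
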